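\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the limitation for nonlinear observation over an erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $C^1$ system with invertible Jacobian on a compact state space, whose $M$ outputs travel in one packet over a channel with independent erasures of probability $1-p$. The observer has a deterministic $C^1$ gain that does not depend on the channel history. Diwadkar and Vaidya showed that mean square exponential stability of the observer error requires $(1-p)^Me^{2\Lambda}<1$, where $\Lambda$ is the sum of the Lyapunov exponents of a unique physical measure, all assumed positive. We give a short proof of this theorem. It conditions on the loss of the first $t$ packets and counts eigenvalues to see what one more loss can do to a determinant. No Lyapunov function, optimal gain or Riccati equation enters. The same proof applies to every physical measure and to exponents of either sign, with $\Lambda$ the sum of the positive ones. The corresponding conditions for linear systems and for entropy follow.
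\end{abstract}

\section{Introduction}
How many measurements an estimator can afford to lose is a basic question for systems that operate over a network. For linear time invariant systems, the existence of a critical erasure probability for the Kalman filter is proved in \cite{sinopoli}, together with a necessary condition involving the largest eigenvalue. Conditions involving the product of all unstable eigenvalues are obtained for a single input or output in \cite{elia,schenato}. In \cite{DV}, Diwadkar and Vaidya treat nonlinear systems with $N$ states and $M<N$ outputs. Their main theorem \cite[Theorem 20]{DV} concerns a compact state space and a unique physical measure whose Lyapunov exponents $\log\lambda_1\geq\dots\geq\log\lambda_N$ are all positive. It states that the observer error can be mean square exponentially (MSE) stable only if
\begin{equation}\label{main}
(1-p)^M(\lambda_1\cdots\lambda_N)^2<1,
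\end{equation}
where $1-p$ is the erasure probability. Parallel results for state feedback are given in \cite{VE} for nonlinear systems and in \cite{DVltv} for linear time varying systems. The latter allows negative exponents when the system has an exponential dichotomy. The arguments in \cite{DV,VE,DVltv} share one plan: construct a matrix Lyapunov function, optimize the gain, pass to a Riccati equation with uniformly bounded solution, and take determinants.

In this paper, we prove (\ref{main}) directly. Fix a horizon $n$, and let $G_t$ be the mean square linearized error at time $n$, given that the first $t$ packets are lost. It is a quadratic form in the initial error. Stability makes $G_0$ small, while $G_n$ describes the open-loop expansion. One more loss multiplies the form by at most $(1-p)^{-1}$. It has no effect on an error that the $M$ outputs do not see at that moment. So it multiplies the determinant by at most $(1-p)^{-M}$, and $n$ such steps give (\ref{main}).

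This paper makes two contributions. The first is the proof itself, which consists of Lemmas \ref{linearization}--\ref{volume} and the proof of Theorem \ref{compact}. The second comes from restricting the forms $G_t$ to a subspace. This bounds every partial product $\lambda_1\cdots\lambda_k$ and removes the assumption that all exponents are positive, as the simulations in \cite{DV} suggested should be possible. Linearizing the error and telescoping determinants, with a factor $(1-p)^M$ for each step, are ideas taken from \cite{DV}. Fixing random variables one at a time is the familiar hybrid argument, and our eigenvalue count is the dimension argument behind the Courant--Fischer theorem \cite{HJ}.

The paper is organized as follows. Section \ref{prelim} describes the system and the notion of stability. Section \ref{results} contains the results and their proofs. Section \ref{example} gives a linear example in which the bound is exact, and Section \ref{concl} concludes.

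\section{Preliminaries}\label{prelim}
The system and the channel are described by
\begin{equation}\label{system}
x_{t+1}=f(x_t),\qquad y_t=\xi_th(x_t),
\end{equation}
where $x_t$ lies in a Borel set $X\subseteq\mathbb{R}^N$ with $f(X)\subseteq X$, and $y_t\in\mathbb{R}^M$. The variables $\xi_t\in\{0,1\}$ are independent, with $\mathrm{Prob}(\xi_t=1)=p\in(0,1)$. We put $q:=1-p$. A prime denotes the transpose, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{assume_system}
The maps $f$ and $h$ are $C^1$ on a neighborhood of $X$, with Jacobians $A(x)$ and $C(x)$. There is a constant $a$ such that $a^{-1}|v|\leq|A(x)v|\leq a|v|$ for all $x\in X$ and $v\in\mathbb{R}^N$.
\end{assumption}

We write $J_n(x):=A(f^{n-1}(x))\cdots A(x)$ for the Jacobian of $f^n$, with $J_0=I$. Its singular values are denoted $\sigma_1(n,x)\geq\dots\geq\sigma_N(n,x)$.

\begin{definition}[MSE stability]\label{mse}
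Let $\hat x_t$ be the state of an observer for (\ref{system}). The error $e_t:=x_t-\hat x_t$ is MSE stable if there are constants $L<\infty$ and $0<\beta<1$ such that
\begin{equation}\label{mse_eq}
E\,|e_n|^2\leq L\beta^n|e_0|^2\qquad\forall n\geq0
\end{equation}
for Lebesgue almost all $(x_0,\hat x_0)\in X\times X$. The expectation is over the channel.
\end{definition}

\begin{remark}
In \cite{DV}, the time index in (\ref{mse_eq}) is shifted by one, which affects only $L$. That paper also assumes $f(0)=0$, $h(0)=0$ and a uniform observability rank condition. None of these is needed here.
\end{remark}

\section{Main results}\label{results}
We work with the class of observers considered in \cite{DV}.

\begin{assumption}\label{assume_observer}
The observer evolves in $X$ according to
\begin{equation}\label{observer}
\hat x_{t+1}=f(\hat x_t)+\xi_t\big(K(h(x_t))-K(h(\hat x_t))\big),
\end{equation}
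where the gain $K$ is a fixed $C^1$ map from a neighborhood of $h(X)$ to $\mathbb{R}^N$.
\end{assumption}

Let $F(x)$ be the Jacobian of $K$ at $h(x)$. Along the trajectory that starts at $x_0=x$, the linearized error obeys
\begin{equation}\label{linearized}
\eta_{t+1}=\big(A(x_t)-\xi_tF(x_t)C(x_t)\big)\eta_t .
\end{equation}
Our first lemma passes from $e_t$ to $\eta_t$. It is the counterpart of \cite[Lemma 8]{DV}.

\begin{lemma}\label{linearization}
Let Assumptions \ref{assume_system} and \ref{assume_observer} hold, and let the error be MSE stable. Define
\[
X_0:=\{x\in X:\ E\,|\eta_n|^2\leq L\beta^n|\eta_0|^2\ \text{ for all }n\geq0\text{ and }\eta_0\in\mathbb{R}^N\}.
\]
Then $X_0$ is closed in $X$, and Lebesgue almost every $x\in X$ has its whole forward orbit in $X_0$.
\end{lemma}
\begin{IEEEproof}
The set $X_0$ is closed because $E|\eta_n|^2$ is continuous in $x$. By Fubini's theorem and Lebesgue's density theorem, almost every $x_0\in X$ is a density point of the set of $\hat x_0$ for which (\ref{mse_eq}) holds. That set then meets every open cone with vertex $x_0$, arbitrarily close to $x_0$. So we can let $e_0\to0$ in (\ref{mse_eq}) with $e_0/|e_0|$ tending to any given unit vector $\eta_0$. For each of the $2^n$ erasure patterns, the map $e_0\mapsto e_n$ vanishes at $0$ and has derivative $\eta_0\mapsto\eta_n$ there. Dividing (\ref{mse_eq}) by $|e_0|^2$ and taking the limit in this finite sum gives $x_0\in X_0$. Thus $X\setminus X_0$ is a null set. So are its preimages in $X$ under the iterates of $f$, since $f$ is a local diffeomorphism.
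\end{IEEEproof}

The next lemma is the only linear algebra that (\ref{main}) requires. The determinant of a quadratic form means that of its matrix in an orthonormal basis.

\begin{lemma}\label{count}
Let $G$ and $H$ be quadratic forms on a finite dimensional Euclidean space, with $H$ positive definite. Suppose that $G\geq qH$, and that $G=H$ on a subspace $U$ of codimension at most $m$. Then $\det G\geq q^m\det H$.
\end{lemma}
\begin{IEEEproof}
Choose a basis in which $H(v)=\sum v_i^2$ and $G(v)=\sum d_iv_i^2$, so that $\det G/\det H=\prod d_i$. Every $d_i$ is at least $q$. On the span of the basis vectors with $d_i<1$, we have $G(v)<H(v)$ for $v\neq0$. This span therefore meets $U$ only at $0$, and so at most $m$ of the $d_i$ are less than one.
\end{IEEEproof}

We can now bound the open-loop growth of volumes in finite time.

\begin{lemma}\label{volume}
In the setting of Lemma \ref{linearization}, for all $x\in X_0$, $n\geq1$ and $1\leq k\leq N$,
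\begin{equation}\label{volume_eq}
q^{\,n\min(k,M)}\prod_{i=1}^k\sigma_i(n,x)^2\leq(L\beta^n)^k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $0\leq t\leq n$, define the quadratic form
\[
G_t(v):=E\big[\,|\eta_n|^2\ \big|\ \xi_0=\dots=\xi_{t-1}=0\,\big],\qquad \eta_0=v .
\]
Then $G_0(v)\leq L\beta^n|v|^2$ and $G_n(v)=|J_n(x)v|^2$. For $t<n$ we make two observations.

First, packet $t$ is lost with probability $q$, and $|\eta_n|^2\geq0$ in either case. Hence $G_t\geq qG_{t+1}$. In particular, every $G_t$ is positive definite, because $G_n$ is.

Second, after $t$ losses we have $\eta_t=J_t(x)v$. If $v$ satisfies the $M$ linear equations $C(x_t)J_t(x)v=0$, then by (\ref{linearized}) the vector $\eta_{t+1}$ is the same for both values of $\xi_t$. The later channel states are independent of $\xi_0,\dots,\xi_t$, so $G_t(v)=G_{t+1}(v)$ for such $v$.

Restrict all the forms to the span of the first $k$ right singular vectors of $J_n(x)$, which for $k=N$ is the whole space. Lemma \ref{count} with $m=\min(k,M)$ gives $\det G_t\geq q^m\det G_{t+1}$. Therefore
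\[
(L\beta^n)^k\geq\det G_0\geq q^{nm}\det G_n=q^{nm}\prod_{i=1}^k\sigma_i(n,x)^2 .
\]
\end{IEEEproof}

We apply these lemmas to the three classes of systems treated in \cite{DV}.

\begin{theorem}[Linear systems]\label{linear}
Let $X=\mathbb{R}^N$, $f(x)=Ax$ and $h(x)=Cx$, where $A$ is invertible with eigenvalues $z_1,\dots,z_N$. If the error of an observer satisfying Assumption \ref{assume_observer} is MSE stable, then $(1-p)^M|z_1\cdots z_N|^2<1$.
\end{theorem}
\begin{IEEEproof}
For $k=N$, the product in (\ref{volume_eq}) equals $(\det A)^{2n}$. Taking $n$th roots and letting $n\to\infty$ gives $q^M(\det A)^2\leq\beta^N<1$.
\end{IEEEproof}

For a general state space, Lemma \ref{volume} is already a necessary condition. The condition in \cite[Theorem 15]{DV} is instead phrased through a Riccati equation. We derive that form too, although nothing later depends on it.

\begin{theorem}[Nonlinear systems on unbounded space]\label{unbounded}
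Let Assumptions \ref{assume_system} and \ref{assume_observer} hold, and let the error be MSE stable. Suppose also that $F$ is bounded on $X$, or that $CC'\geq\delta I$ on $X$ for some $\delta>0$. Then there are symmetric matrix functions $Q$ and $R\geq0$, with $Q$ positive definite and uniformly bounded above and below, such that for Lebesgue almost all $x\in X$,
\begin{gather}
Q(f(x))=AQA'-AQC'(I+CQC')^{-1}CQA'+R,\label{riccati}\\
(1-p)^M(\det A)^2\,\frac{\det Q}{\det Q(f(x))}<1 .\label{pointwise}
\end{gather}
Matrices without an argument are evaluated at $x$.
\end{theorem}
\begin{IEEEproof}
Let the forward orbit of $x$ lie in $X_0$. Define a symmetric matrix $P(x)$ by $\eta_0'P(x)\eta_0=\sum_{n\geq0}E|\eta_n|^2$, so that $I\leq P\leq cI$ with $c=L/(1-\beta)$. Put $P_+=P(f(x))$ and $W=A'P_+A$. Conditioning on $\xi_0$ gives
\begin{equation}\label{lyap}
P-I=qW+p\,(A-FC)'P_+(A-FC).
\end{equation}
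Thus $P-I\geq qW$, and the two forms $P-I$ and $W$ agree on $\ker C$. By Lemma \ref{count}, $\det P>\det(P-I)\geq q^M(\det A)^2\det P_+$. This is (\ref{pointwise}) for $Q=sP^{-1}$, with any constant $s>0$.

To choose $s$, note that $|FCv|\leq\kappa|Cv|$ for a constant $\kappa>0$. This is clear if $F$ is bounded. Otherwise, (\ref{lyap}) gives $\|FC\|\leq a+\sqrt{c/p}$, and we write $FCv=(FC)\,C'(CC')^{-1}Cv$ with $\|C'(CC')^{-1}\|\leq\delta^{-1/2}$. Expanding (\ref{lyap}) and dropping the nonnegative term $pC'F'P_+FC$, we get
\[
v'Wv\leq v'Pv-|v|^2+2ac\kappa\,|v|\,|Cv|\leq v'Pv+(ac\kappa)^2|Cv|^2 .
\]
With $s=(ac\kappa)^2$, this reads $A'Q(f(x))^{-1}A\leq Q^{-1}+C'C$. Inverting gives $Q(f(x))\geq A(Q^{-1}+C'C)^{-1}A'$. By the matrix inversion lemma, this is (\ref{riccati}) with some $R\geq0$.
\end{IEEEproof}

\begin{remark}
The additional hypothesis of Theorem \ref{unbounded} is absent from the statement of \cite[Theorem 15]{DV}. Its second alternative is, however, used in the proof given there, in the form of a uniform lower bound on $CQC'$ \cite[proof of Lemma 12]{DV}. The first alternative always holds when $X$ is compact.
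\end{remark}

For the main theorem, let $X$ be compact. We recall two notions from ergodic theory.

\begin{definition}[Physical measure]\label{physical}
An ergodic $f$-invariant probability measure $\mu$ on $X$ is physical if there is a set of $x\in X$ of positive Lebesgue measure, called its basin, on which $\frac1n\sum_{t=0}^{n-1}\varphi(f^t(x))\to\int\varphi\,d\mu$ for every continuous $\varphi:X\to\mathbb{R}$.
\end{definition}

\begin{definition}[Lyapunov exponents]\label{exponents}
Let $\mu$ be an ergodic invariant probability measure. By the multiplicative ergodic theorem \cite{ruelle79}, there are constants $\lambda_1\geq\dots\geq\lambda_N>0$ such that, for $\mu$-almost all $x$,
\begin{equation}\label{limits}
\lim_{n\to\infty}\sigma_i(n,x)^{1/n}=\lambda_i,\qquad i=1,\dots,N .
\end{equation}
The numbers $\log\lambda_i$ are the Lyapunov exponents of $\mu$.
\end{definition}

\begin{theorem}[Nonlinear systems on compact space]\label{compact}
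Let $X$ be compact, let Assumptions \ref{assume_system} and \ref{assume_observer} hold, and let $\mu$ be a physical measure. If the error is MSE stable, then
\begin{equation}\label{partial}
(1-p)^{\min(k,M)}(\lambda_1\cdots\lambda_k)^2\leq\beta^k<1,\qquad k=1,\dots,N .
\end{equation}
In particular, (\ref{main}) holds, and so does
\begin{equation}\label{positive}
(1-p)^M\prod_{i=1}^N\max(1,\lambda_i)^2<1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{linearization}, some point of the basin has its whole forward orbit in the closed set $X_0$. The function $\varphi=\mathrm{dist}(\cdot,X_0)$ vanishes along this orbit, so $\int\varphi\,d\mu=0$ and $\mu(X_0)=1$. Hence (\ref{limits}) holds at some $x\in X_0$. Taking $n$th roots in (\ref{volume_eq}) at this point and letting $n\to\infty$ gives (\ref{partial}).

The case $k=N$ gives (\ref{main}). For (\ref{positive}), take $k$ to be the number of positive exponents; if there are none, (\ref{positive}) just says $1-p<1$.
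\end{IEEEproof}

\begin{remark}
Theorem \ref{compact} contains \cite[Theorem 20]{DV}, including the strict inequality. The last step of the proof works at any point of $X_0$ where the limits in (\ref{limits}) exist. The conclusion is therefore the same if the exponents are taken along Lebesgue typical trajectories. The restriction on the gain matters. For linear systems with a gain that depends on the channel history, the largest eigenvalue alone can determine the threshold for bounded error covariance \cite{mo}.
\end{remark}

\subsection{Entropy and limitation for observation}
Let $H_\mu(f)$ be the measure-theoretic entropy of $f$ with respect to $\mu$. We use the following published result.

\begin{theorem}[Ruelle's inequality \cite{ruelle78}]\label{ruelle}
For a $C^1$ map $f$ of a compact manifold to itself and an ergodic invariant probability measure $\mu$, the entropy $H_\mu(f)$ is at most the sum of the positive Lyapunov exponents of $\mu$.
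\end{theorem}

This gives \cite[Theorem 23]{DV}, again with no condition on the signs of the exponents.

\begin{theorem}\label{entropy}
Under the assumptions of Theorem \ref{compact}, MSE stability of the error implies
\[
M\log(1-p)+2H_\mu(f)<0 .
\]
\end{theorem}
\begin{IEEEproof}
Multiply $f$ by a smooth cutoff function that equals one near $X$ and has compact support in the domain of $f$. The result extends to a $C^1$ map of the sphere $\mathbb{R}^N\cup\{\infty\}$, for which $\mu$ has the same entropy and exponents. Now combine Theorem \ref{ruelle} with the logarithm of (\ref{positive}).
\end{IEEEproof}

\section{Example}\label{example}
We show that the power $M$ in Theorem \ref{linear} cannot be lowered, for any $1\leq M<N$. On $X=\mathbb{R}^N$, take
\[
(Ax)_i=\rho\,x_{i+M},\qquad Cx=(x_1,\dots,x_M)',\qquad K(y)=AC'y,
\]
where $\rho>1$ and subscripts denote coordinates modulo $N$. The error obeys $e_{t+1}=A(I-\xi_tC'C)e_t$. At each step, every entry of the error moves $M$ places around a cycle and is multiplied by $\rho$. It is set to zero if a packet arrives while it occupies one of the $M$ observed places.

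In $N$ steps, an entry goes around the cycle $M$ times and occupies an observed place exactly $M$ times. It survives with probability $q^M$, so
\[
E\,|e_{t+N}|^2=q^M\rho^{2N}\,E\,|e_t|^2 .
\]
This observer is thus MSE stable if and only if $(1-p)^M\rho^{2N}<1$, which is the condition of Theorem \ref{linear}. Considering only the event that all packets are lost would give the weaker condition $(1-p)\rho^2<1$. The difference comes from the second observation in the proof of Lemma \ref{volume}.

\section{Conclusions}\label{concl}
The limitation of Diwadkar and Vaidya follows from two facts about a single lost packet. The loss multiplies the conditional mean square linearized error by at most $(1-p)^{-1}$, and it has no effect on a subspace of codimension at most $M$. These facts bound the growth of volumes of every dimension in finite time. On a compact state space, for observers of the form (\ref{observer}), they give the limitation in terms of the positive Lyapunov exponents, or the entropy, of any physical measure.

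\end{document}
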